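# Steiner tree polytopes on series–parallel graphs and just beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans described the Steiner trees of a series–parallel graph by inequalities with coefficients $0,\pm1$, using variables for both vertices and edges. We show that if the class of graphs is slightly enlarged, or if the vertex variables are removed, then every list of positive integers occurs, up to a common sign, among the coefficients of a facet in lowest terms. The graphs have one terminal and size linear in the binary length of the list. In the first case they are glued along edges from triangles and copies of $K_4$. In the second they are series–parallel. We also give a complete linear description, in the edge variables alone, of the Steiner tree polytope of every connected series–parallel graph with a nonempty terminal set. This solves a problem left open by Goemans.

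*Key words:* Steiner tree, series–parallel graphs, facets, odd holes, coefficient lower bounds.

## 1. Introduction

Goemans [6] proved that the generalized subtour elimination constraints describe the vertex-weighted Steiner tree polytope of a series–parallel graph. By projecting these constraints for general graphs, he obtained facets in the edge variables with coefficients $1,\dots,n$ on $2n$ vertices. He left open the description of the projection for series–parallel graphs. In this paper, we examine how far his characterization can be pushed, either to more graphs or to fewer variables.

Section 2 fixes the notation. In Section 3, we keep the vertex variables and allow $K_4$ as a building block. Any prescribed positive integers then appear as facet coefficients, on a graph of size linear in their binary length. Hence, among the classes closed under minors and gluing along edges, only those consisting of series–parallel graphs have bounded coefficients.

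In Section 4, we return to series–parallel graphs and eliminate the vertex variables. We introduce *ring inequalities*, which come from coordinatewise products of odd hole inequalities. With the nonnegativity and subtour elimination constraints, they describe the Steiner tree polytope completely. Their positive coefficients are powers of two.

In Section 5, we show that the negative coefficients obey no such rule. They can be prescribed arbitrarily, in facets of series–parallel instances that again have linear size.

## 2. Problem statement and formulation

### 2.1. Definitions

Graphs are connected and loopless, and may have parallel edges. A graph is *series–parallel* if it has no $K_4$ minor. For a vertex set $S$ of $G=(V,E)$, let $E(S)$ be the edge set of the induced subgraph $G[S]$. The *boundary* $\partial S$ consists of the vertices of $S$ with a neighbor outside $S$.

Given a nonempty set $T$ of *terminals*, a *Steiner tree* is any subtree of $G$ containing $T$. Its leaves need not be terminals. Let $x$ and $y$ be the incidence vectors of its edges and vertices. As in [6], $S_E$ is the set of these pairs $(x,y)$, with $y_v=1$ treated as a constant for $v\in T$, and $S_{ST}$ is the set of the vectors $x$.

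An *$r$-tree* is either empty or a subtree containing the root $r$. The incidence vectors $(x,y)$ of $r$-trees form $S_{rT}$. Thus $\operatorname{conv}(S_{rT})$ is a pyramid with apex $0$ over the polytope $\operatorname{conv}(S_E)$ for $T=\{r\}$.

### 2.2. Formulation

Put $g(S)=y(S)-x(E(S))$. For a tree, $g(S)$ counts the components of its restriction to $S$. If $x\ge0$, then $g$ is submodular. Every $r$-tree satisfies

$$g(V)=y_r, \tag{1}$$

$$g(S)\ge y_k,\qquad k\in S\subseteq V. \tag{2}$$

Let $P_{rT}$ be defined by (1), (2), $x\ge0$ and $y_r\le1$.

**Theorem 1** (Goemans [6, Theorem 9 and Corollary 13]). *If $G$ is series–parallel, then $P_{rT}=\operatorname{conv}(S_{rT})$. For $r\in T$, setting $y=1$ on $T$ gives $\operatorname{conv}(S_E)$.*

Margot, Prodon and Liebling [8] also described the tree polytope of 2-trees. We shall use as well Edmonds' theorem [5] that the convex hull of the forests of a graph is given by

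$$x\ge0,\qquad x(E(Q))\le|Q|-1\quad(\emptyset\ne Q\subseteq V). \tag{3}$$

## 3. Facets of $\operatorname{conv}(S_{rT})$ beyond series–parallel graphs

Let $\mathcal K$ be the smallest class that contains $K_3$ and $K_4$ and is closed under gluing two graphs along an edge. Its members are planar and have treewidth at most three.

**Theorem 2.** *Let $q_1,\dots,q_d$ be positive integers of total binary length $\sigma$. There are a graph in $\mathcal K$ with $O(\sigma)$ vertices, a root $r$, and an integer vector $f$ with greatest common divisor $1$, such that*

(i) *$fy\ge0$ defines a facet of $\operatorname{conv}(S_{rT})$, and of $\operatorname{conv}(S_E)$ for $T=\{r\}$;*

(ii) *$f$ takes the values $q_1,\dots,q_d$ at $d$ distinct vertices.*

The construction is recursive. Consider $H\in\mathcal K$ with a distinguished edge $ab$, a linear form $L$ in the vertex variables, and a number $\delta>0$. A vertex set $W$ is *admissible* if $H[W]$ is connected and $W$ meets $\{a,b\}$. Its *state* is $W\cap\{a,b\}$. An admissible set is *tight* if $L(W)=\delta$. We call $(H,ab,L)$ a *gadget of weight $\delta$* if:

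(a) $L(W)\le\delta$ for every admissible $W$;

(b) each of the three states is the state of a tight set;

(c) every linear form whose value on a tight set depends only on its state is a combination of $L$, $y_a$ and $y_b$;

(d) a function on the edges that is constant on each triangle contained in a tight set is constant.

A triangle $abk$ with $L=\delta y_k$ is a gadget of weight $\delta$.

Now take a $K_4$ on $a,b,u,v$. On each edge $e$ of a set $I$, glue a gadget $(H_e,e,L_e)$ of weight $\delta$. We use two rules:

- *Rule I:* $I=\{bu,bv,uv\}$ and $L=\sum_{e\in I}L_e-\delta(y_b+y_u+y_v)$.
- *Rule II:* $I=\{au,av,bu,bv,uv\}$ and $L=\sum_{e\in I}L_e-\delta(y_a+y_b+y_u+y_v)$.

The inequalities behind these rules are variants of Padberg's triangle and clique inequalities [9].

**Lemma 3.** *Rule I gives a gadget of weight $\delta$, and Rule II a gadget of weight $2\delta$. For Rule I, properties* (c) *and* (d) *hold even if only the tight sets containing $a$ are used.*

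**Proof.** A set $W$ is admissible exactly when $X=W\cap\{a,b,u,v\}$ meets $\{a,b\}$ and the trace of $W$ on each $H_e$ is admissible or empty. So $L_e(W)\le\delta$ if $e$ meets $X$, and $L_e(W)=0$ otherwise.

Under Rule I, the maximum of $L(W)/\delta$ for given $X$ is $0,1,1,0$ when $|X\setminus\{a\}|=0,1,2,3$. Under Rule II, it is $1,2,2,1$ when $|X|=1,2,3,4$. This proves (a).

Call $X$ *good* if it gives the largest of these values. In each state, three of the four values of $(y_u,y_v)$ give a good set, which proves (b). Every state of every $H_e$ is induced by a good set, and under Rule I by one containing $a$. Hence every tight set of $H_e$ extends to a tight set of the new graph. The triangles $abu$, $abv$ and $auv$ are good and link all six edges of the $K_4$, so (d) follows.

Let $\ell$ be a form as in (c). Varying the trace on one $H_e$ at a time, and using (c) for $H_e$, we find that $\ell$ is $\sum_e\mu_eL_e$ plus a form in $y_a,y_b,y_u,y_v$. After subtracting a multiple of $L$, we have $\mu_{uv}=0$.

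On tight sets, $L_{ij}=\delta(y_i+y_j-y_iy_j)$. In a fixed state, $\ell$ is therefore an affine function of $(y_u,y_v)$. Its coefficient on $y_u$ is
$$A-\delta\mu_{au}y_a-\delta\mu_{bu}y_b,$$
where $A$ does not depend on the state and $\mu_e=0$ for $e\notin I$. The function is constant on three points of $\{0,1\}^2$, so this coefficient vanishes in every state. Thus $A=\mu_{au}=\mu_{bu}=0$. Under Rule I, the states $\{a\}$ and $\{a,b\}$ suffice for this conclusion. The same argument applies to $v$, and only a form in $y_a,y_b$ remains. □

**Proof of Theorem 2.** We first produce a single coefficient $q$. Write $q$ in base two with the digits $1$ and $2$. This gives $q=\delta_1+\dots+\delta_m$ with $\delta_1=1$, $\delta_{j+1}\in\{\delta_j,2\delta_j\}$ and $m\le2(1+\log_2q)$.

Start from a triangle of weight $1$, and let $w$ be an end of its distinguished edge. In step $j<m$, glue the current gadget on the edge $bu$ of a new $K_4$, with $b=w$. Use Rule I if $\delta_{j+1}=\delta_j$ and Rule II otherwise, with triangles on the other edges of $I$. In step $m$, use Rule I with the current gadget on $uv$. Step $j$ lowers the coefficient of $y_w$ by $\delta_j$, so it ends at $-q$. Now $w$ is off the distinguished edge, and later gluings do not affect it.

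Build such a gadget for each $q_i$, and merge them in order of increasing weight. To do so, double the weight of the part already merged by Rule II as often as necessary, and then add the next gadget by Rule I. Unused edges of $I$ receive triangles. This takes $O(\sigma)$ steps in total, and the last step uses Rule I.

Let $(G,ab,L)$ be the result and $\delta$ its weight. Put $r=a$ and $fy=\delta y_r-L(y)$. By (a), $fy\ge0$ is valid, and it is strict for the tree $\{r\}$. The vector $f$ satisfies (ii) and has an entry $-1$, coming from a first triangle.

Suppose that an equation holds for all $r$-trees with $fy=0$. The empty tree shows that it is homogeneous, say $\alpha x+\beta y=0$. Every spanning tree of a tight set containing $r$ satisfies it. By exchanging edges, $\alpha$ is constant on each triangle in such a set, so $\alpha$ is constant by (d). Subtracting a multiple of (1), we may assume $\alpha=0$. By (c), $\beta y$ is a combination of $L,y_a,y_b$. It vanishes in the states $\{a\}$ and $\{a,b\}$, so it is a multiple of $fy$.

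We thus have a facet of $\operatorname{conv}(S_{rT})$. It contains the apex of the pyramid and hence meets the base in a facet. □

**Corollary 4.** (i) *Let a class of graphs be closed under minors and gluing along edges. Its $r$-tree polytopes have integer descriptions with uniformly bounded coefficients if and only if all its members are series–parallel.*

(ii) *There are graphs in $\mathcal K$ with arbitrarily many vertices $n$ for which $P_{rT}$ has Chvátal rank $\Omega(n/\log n)$.*

**Proof.** Take $d=1$ and $q_1=2^m$. Any inequality for the facet is $\mu fy\ge0$ plus a multiple of (1), with $\mu>0$. For $v\ne r$, the coefficients of $y_v$ and of any $x_e$ add up to $\mu f_v$. If the inequality is integral, then $\mu$ is an integer and some coefficient has absolute value at least $2^{m-1}$.

A class as in (i) with a member that is not series–parallel contains $\mathcal K$. With Theorem 1, this proves (i).

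For (ii), we use the standard bound on coefficient growth (see [3]). In $\mathbb R^N$, the Chvátal closure of an integer system is obtained by adding cuts with at most $N$ nonzero multipliers, all less than $1$. Each round therefore multiplies the largest coefficient of a variable by at most $N$. Here $N=O(m)$. □

## 4. Polyhedral characterization in the edge variables

For series–parallel graphs, descriptions are known with vertex variables [6, 8] and for the directed problem [10]. In the edge variables, earlier work concerns mainly the dominant $\operatorname{conv}(S_{ST})+\mathbb R^E_+$. Chopra and Rao [1, 2] introduced the Steiner partition and odd hole inequalities and conjectured that they describe it. Didi Biha, Kerivin and Mahjoub [4] disproved this by constructing new facets from known ones, and described the dominant in special cases. We treat the polytope itself, so costs of both signs must be handled.

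### 4.1. Ring inequalities

**Definition 1.** A *ring* in a graph $H$ consists of a cyclic sequence of $p\ge2$ distinct vertices $v_1,\dots,v_p$, its *rim*, and a partition of the other vertices into possibly empty *cells* $B_0,B_1,\dots,B_p$. For $i\ge1$, every edge leaving $B_i$ must end at $v_i$ or $v_{i+1}$. The sets $B_i\cup\{v_i,v_{i+1}\}$, $i\ge1$, are its *sides*. The ring is *odd* if $p$ is odd. A family of rings is *compatible* if each rim lies in a single cell of every other ring.

In particular, compatible rings have disjoint rims. Let $\mathbf 1_S$ be the function on vertices and edges that equals $1$ on $S\cup E(S)$ and $0$ elsewhere. We write $S\in R$ when $S$ is a side of $R$.

**Lemma 5.** *For each ring $R$ of a compatible family, let $\psi_R=1-\sum_{S\in R}\theta_S\mathbf 1_S$ with real numbers $\theta_S$. Let $\kappa_R$ be the value of $\prod_{R'\ne R}\psi_{R'}$ on the rim of $R$. Then, for some constant $t$,*
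$$\prod_R\psi_R=t-\sum_R\kappa_R\sum_{S\in R}\theta_S\mathbf 1_S .$$

**Proof.** We use induction, the case of at most one ring being trivial.

Consider rings $R\ne R'$. Let $X$ be the cell of $R$ containing the rim of $R'$, and define $X'$ symmetrically. Then $X\cup X'$ contains every vertex. Indeed, take a shortest path from a vertex to the union of the two rims. If it ends on the rim of $R$, it avoids the rim of $R'$ and so lies in $X'$. The other case is symmetric.

Choose $R,R'$ so that $|X|$ is maximum. Then $X$ contains the rims of all rings other than $R$. Otherwise some ring has its rim in another cell of $R$. By the previous paragraph, one of its cells then contains both $X$ and the rim of $R$, contradicting the choice.

Let $\Psi$ be the product of the factors other than $\psi_R$. It equals $\kappa_R$ on all vertices outside $X$ and all edges with no end in $X$. On the remaining vertices and edges, $\psi_R$ has a constant value $\alpha$. Hence $(\psi_R-\alpha)(\Psi-\kappa_R)=0$, that is,
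$$\psi_R\Psi=\alpha\Psi+\kappa_R\psi_R-\alpha\kappa_R .$$
Apply the induction hypothesis to $\Psi$. □

Let $M$ be a set of *marked* vertices of $H$ that includes the terminals. Take a compatible family of odd rings whose rims partition the unmarked vertices, and choose a marked vertex $k(S)$ in each side $S$. Set every $\theta_S=\frac12$, and put $\varphi=\prod_R\psi_R$ and $\lambda_R=\kappa_R/2$. Explicitly:

- $\varphi$ vanishes on unmarked vertices;
- $\varphi=2^{-j}$ on an edge or marked vertex that lies in $j$ sides;
- $\lambda_R=2^{-j-1}$ if the rim of $R$ lies in $j$ sides of other rings;
- $t=\varphi(r)+\sum_R\lambda_R\,|\{S\in R:r\in S\}|$ for any vertex $r$.

Multiply each inequality $g(S)\ge y_{k(S)}$ by its $\lambda_R$, add them, and subtract $t$ times the equation $g(V(H))=1$. By Lemma 5, every Steiner tree of $H$ satisfies

$$\sum_{e\in E(H)}\varphi(e)x_e\ \ge\ \sum_{v\in M}\varphi(v)y_v+\sum_R\lambda_R\sum_{S\in R}y_{k(S)}-t. \tag{4}$$

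**Definition 2.** Partition the vertices of $G$ into classes that induce connected subgraphs. Let $H$ be obtained by contracting the classes and deleting loops, its terminals being the classes that meet $T$. A *ring inequality* of $G$ is obtained from an inequality (4) for $H$ by substituting, for each marked class $K$,

$$y_K=\begin{cases}1,&K\cap T\ne\emptyset,\\ x(E(Q_K))/(|Q_K|-1),&\text{otherwise},\end{cases} \tag{5}$$

where $Q_K$ is any subset of $K$ with at least two vertices.

Ring inequalities are valid for $S_{ST}$ in every graph. The image in $H$ of a Steiner tree is connected, so it contains a tree spanning the classes that it meets. That tree satisfies (4), and all coefficients of variables in (4) are nonnegative. Finally, (5) is at most $1$ for a class that is met and is $0$ for the others.

If all marked classes meet $T$, then the empty family gives the Steiner partition inequalities, and the odd hole inequalities arise from a single ring.

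### 4.2. The characterization

**Theorem 6.** *If $G$ is a connected series–parallel graph and $T\neq\emptyset$, then $\operatorname{conv}(S_{ST})$ is described by* (3) *and the ring inequalities.*

We need an auxiliary polyhedron. Given a graph $H$ with terminals and a set $P$ of nonterminals, let $D(H,P)$ consist of the vectors $(x,y)\in\mathbb R^{E(H)}\times\mathbb R^P$ such that some $(x',y')\in\operatorname{conv}(S_E)$ has $x'\le x$ and $y'\ge y$ on $P$. This polyhedron is full-dimensional. Its facets have the form $cx-\pi y\ge\beta$ with $c,\pi\ge0$.

**Proposition 7.** *Let $H=(V,E)$ be series–parallel, with $|V|\ge2$ and terminal set $T\ne\emptyset$. Let $cx-\pi y\ge\beta$ define a facet of $D(H,P)$ other than $x_e\ge0$, and suppose that $c_e>0$ for all $e$. Then it is a positive multiple of an inequality* (4) *with $M=T\cup\{v\in P:\pi_v>0\}$.*

**Proof.** Put $U=V\setminus M$ and fix $r\in T$. Call a Steiner tree *optimal* if $cx-\pi y=\beta$. Every edge is in an optimal tree, since otherwise the facet lies in a hyperplane $x_e=0$. Hence so is every vertex.

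*Claim 1.* The minimum of $cx-\pi y$ is $\beta$ over the system
$$x\ge0,\quad y=1\text{ on }T,\quad g(V)=1,\quad g(S)\ge0\ \ (S\ne\emptyset),\quad g(S)\ge y_k\ \ (k\in S\cap M).$$

*Proof of Claim 1.* We use a pruning argument in the spirit of Goemans and Myung [7]. The objective is bounded below, since $y\le1$ on $M$. By Theorem 1, it suffices to show that a minimizer satisfies all of (2).

Suppose that $g(S)<y_v$ with $v\in S\cap U$, and take $S$ minimal for this $v$. Since $g(S\setminus\{v\})\ge0$, some edge $e=uv$ of $E(S)$ has $x_e>0$.

Let $S'\ni v$ be the set of a tight constraint. Then $g(S\cup S')\ge g(S')$, so submodularity gives $g(S\cap S')\le g(S)$. By minimality $S\subseteq S'$, and thus $e\in E(S')$. We can therefore decrease $x_e$ and $y_v$ by the same small amount. This improves the objective, a contradiction.

By duality, we now have an identity of affine functions

$$cx-\pi y-\beta=\sum_{(S,k)}\lambda_{S,k}\,(g(S)-y_k)-t\,(g(V)-1), \tag{6}$$

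with $\lambda_{S,k}>0$ and $k\in S\cap M$. The constraints $x_e\ge0$ and $g(S)\ge0$ do not appear, as each is strict for some optimal tree.

We call any identity (6) with $k\in S$ and positive multipliers a *representation*, and its pairs $(S,k)$ *terms*. Every term vanishes on all optimal trees. It follows that $H[S]$ is connected: an optimal tree meeting a component without $k$ would have $g(S)>y_k$.

*Claim 2.* There is a representation whose terms satisfy:

(i) $|S|\ge2$, $|\partial S|\le2$ and $k\in M\cup\partial S$;

(ii) if $\partial S$ consists of two vertices and $S\neq\partial S$, then they are joined by three internally disjoint paths, two of which lie in $H[S]$.

*Proof of Claim 2.* We use the two decompositions in the proof of [6, Proposition 6]. If $S\ne V$, let $C_1,\dots,C_m$ be the components of $H-S$, numbered so that $r\in S\cup C_1$. Up to a multiple of $g(V)-1$, the term $(S,k)$ is the sum of $(V\setminus C_1,k)$ and the terms $(V\setminus C_j,r)$, $j\ge2$. So we may assume that every term satisfies

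(†) $k\in M\cup\partial S$, and either $S=V$ or one component of $H-S$ is adjacent to all of $\partial S$.

Suppose that $H[S]$ splits at a cut vertex $v$ into $H[S_1]$ and $H[S_2]$, where $S_1\cap S_2=\{v\}$, both sets meet $\partial S$, and $k\in S_1$. Then $(S,k)$ is the sum of $(S_1,k)$ and $(S_2,v)$. We have $\partial S_i=(\partial S\cap S_i)\cup\{v\}$. Moreover $v$ either belongs to $\partial S$ or is joined to it through the other part. So both new terms satisfy (†). Split as long as possible, and discard terms with $|S|=1$, which are zero.

Now no boundary vertex is a cut vertex of $H[S]$, and no cut vertex separates two boundary vertices. Thus $\partial S$ lies in one block of $H[S]$. A 2-connected graph with a new vertex joined to three of its vertices has a $K_4$ minor, so (†) gives $|\partial S|\le2$. In case (ii), the block has at least three vertices and supplies two paths, and (†) supplies the third.

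Among the representations of Claim 2, fix one with the fewest terms. Comparing coefficients in (6) gives

$$\sum_{(S,k):\,v\in S\setminus\{k\}}\lambda_{S,k}=t\qquad(v\in U), \tag{7}$$

$$\sum_{(S,k):\,e\in E(S)}\lambda_{S,k}<t\qquad(e\in E). \tag{8}$$

*Claim 3.* For these terms, the solution $(\lambda,t)$ of (7) is unique up to scaling. In particular, there are at most $|U|$ terms.

*Proof of Claim 3.* Let $(\lambda',t')$ be a solution. For small $\varepsilon$, both vectors $(\lambda,t)\pm\varepsilon(\lambda',t')$ give, through (6), inequalities valid for $S_E$. Their coefficients vanish on $U$ and keep their signs elsewhere, so they are valid for $D(H,P)$. Their average defines a facet, so both are multiples of it.

After subtracting a multiple of $(\lambda,t)$, we may thus assume that $(\lambda',t')$ gives the zero function. If $\lambda'\ne0$, adding a suitable multiple of it to the representation removes a term. Hence $\lambda'=0$, and then $t'=0$.

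*Claim 4.* Every term has $k\in M$ and has two boundary vertices, both in $U$. Every $v\in U$ is on the boundary of exactly two terms, and no edge at $v$ lies in both of their sets.

*Proof of Claim 4.* Let $v\in U$. By (7) and (8), for each edge $e$ at $v$ there is a term with $v\in S\setminus\{k\}$ and $e\notin E(S)$. Then $v\in\partial S\setminus\{k\}$. Applying this again to an edge of $E(S)$ at $v$ gives a second such term.

So there are at least $2|U|$ incidences between a term and a vertex of $U\cap(\partial S\setminus\{k\})$. By (i) and Claim 3, there are at most $2|U|$. Equality holds throughout, and the claim follows.

The boundaries are therefore the edges of a 2-regular multigraph on $U$.

*Claim 5.* The cycles of this multigraph are the rims of compatible rings, whose sides are the sets of the terms.

*Proof of Claim 5.* Since $k\notin\partial S$, property (ii) applies to every term. Two vertices cannot cut three internally disjoint paths, so:

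(∗) for sets $S,S'$ of terms, $\partial S'$ cannot have one vertex in $S\setminus\partial S$ and the other outside $S$.

Consider a cycle $v_1,\dots,v_p$ with $\partial S_i=\{v_i,v_{i+1}\}$, and put $B_i=S_i\setminus\partial S_i$. If $p\ge3$, some path in $H[S_2]$ from $v_2$ to $v_3$ avoids $v_1$. By Claim 4, its first edge leaves $S_1$, and it cannot return. Hence $v_3\notin S_1$, and (∗) gives $v_4,\dots,v_p\notin S_1$ in turn. By symmetry, no $B_i$ contains a vertex of the cycle. This is also true when $p=2$.

Suppose that $w\in B_i\cap B_j$ with $i\ne j$, and follow a path in $H[S_j]$ from $w$ to $v_j$. Its first vertex outside $B_i$ lies in $\partial S_i$, hence on the cycle, hence in $\partial S_j$. The edge entering this vertex lies in both sets, contrary to Claim 4.

The $B_i$ are thus disjoint, and the cycle gives a ring. Compatibility follows from (∗).

To finish, apply Lemma 5 with all $\theta_S=\frac12$. The product vanishes on $U$, so we get a solution of (7) with multiplier $\kappa_R/2>0$ on every side of $R$. If some ring were even, letting $\theta_S$ alternate between $\frac13$ and $\frac23$ around it would give a solution not proportional to this one. By Claim 3, all rings are odd, and our inequality is a positive multiple of (4). □

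**Proof of Theorem 6.** Let $\bar x$ satisfy (3) and the ring inequalities. Consider a partition into connected classes, with contracted graph $H$. Let $P$ be the set of classes that avoid $T$ and have at least two vertices. For $K\in P$, let $\bar y_K$ be the largest value of (5) at $\bar x$ over all $Q_K$. Put $\bar y_K=1$ for terminal classes and $\bar y_K=0$ for the remaining ones. By (3), $\bar y_K\le1$, and this value cannot decrease when a class is enlarged.

We show that $(\bar x,\bar y)$, restricted to $E(H)$ and $P$, lies in $D(H,P)$. We use induction on the number of classes, one class being trivial. Let $cx-\pi y\ge\beta$ define a facet. If all $c_e$ are positive, it holds by Proposition 7 and the assumption on $\bar x$.

Otherwise let $c_e=0$, and merge the two classes joined by $e$. By induction, some convex combination of Steiner trees of $H/e$ has $x\le\bar x$ and $y\ge\bar y$. Add $e$ to each tree that contains the merged vertex. The resulting combination of Steiner trees of $H$ has $y\ge\bar y$, and $x\le\bar x$ except possibly on $e$. Hence $c\bar x-\pi\bar y\ge\beta$, which completes the induction.

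Now let $c\in\mathbb R^E$ be arbitrary. Take as classes the components of $(V,\{e:c_e\le0\})$. In each class $K$, some spanning tree $F_K$ is a minimum cost forest of $G[K]$. Put $\pi_K=-c(F_K)\ge0$.

We have $\bar x(E(Q))\le\bar y_K(|Q|-1)$ for all nonempty $Q\subseteq K$. By Edmonds' theorem, the edges inside $K$ contribute at least $-\pi_K\bar y_K$ to $c\bar x$. Therefore
$$c\bar x\ \ge\ \sum_{e\in E(H)}c_e\bar x_e-\sum_K\pi_K\bar y_K\ \ge\ \min_F\Big(c(F)-\sum_{K\in V(F)}\pi_K\Big),$$
where $F$ ranges over the Steiner trees of $H$. The last expression is the cost of a Steiner tree of $G$, formed by $F$ and the trees $F_K$ for $K\in V(F)$. As $c$ is arbitrary, $\bar x\in\operatorname{conv}(S_{ST})$. □

In a ring inequality written as $cx\ge\beta$, edges inside a class have nonpositive coefficients. This gives the following restriction.

**Corollary 8.** *If $G$ is series–parallel, every facet of $\operatorname{conv}(S_{ST})$ is defined by an inequality $cx\ge\beta$ whose positive coefficients belong to $\{1,\frac12,\frac14,\dots\}$.* □

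## 5. Facets with prescribed coefficients on series–parallel graphs

Corollary 8 has no counterpart for the negative coefficients. The facets below have coefficients of both signs, so they are not facets of the dominant.

**Theorem 9.** *Let $q_1,\dots,q_d$ be positive integers of total binary length $\sigma$. There is a series–parallel graph with $O(\sigma)$ vertices and one terminal for which $\operatorname{conv}(S_{ST})$ is full-dimensional and has a facet $cx\ge0$ such that $c$ is integral, has greatest common divisor $1$, and takes the values $-q_1,\dots,-q_d$ on $d$ distinct edges.*

Let $T=\{r\}$ and let $cx\ge0$ be valid. A Steiner tree is *tight* if it has cost $0$. The inequality is *rigid* if every linear form vanishing on all tight trees is a multiple of $c$.

A *bud of type $(\gamma,\pi)$*, where $\pi\ge\gamma>0$, is a vertex $k\ne r$ with exactly three edges. Two of them, $ka$ and $kb$, have cost $\gamma$. The third has cost $-\pi$ and leads to a nonterminal leaf. We also require a tight tree that contains $a$, $b$ and exactly one of $ka,kb$. Note that a tight tree containing $k$ contains its pendant edge.

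We replace a bud and its leaf by a graph $Z$. Take a pentagon $v_0,\dots,v_4$, with indices modulo $5$, and for $i=1,\dots,4$ add a vertex $k_i$ adjacent to $v_i$ and $v_{i+1}$. These edges cost $\gamma$. Give each $k_i$ a pendant edge of cost $-2\gamma$. Complete $Z$ in one of two ways:

- *Operation I:* put $k^*=k_1$ and change the cost of its pendant edge to $-(\pi+\gamma)$.
- *Operation II:* add a vertex $k^*$, joined to $v_1$ and $v_3$ by edges of cost $2\gamma$, with a pendant edge of cost $-(\pi+\gamma)$.

The edges $ak$ and $bk$ become $av_0$ and $bv_1$ and keep their cost. Both operations preserve series–parallel graphs: apart from pendant edges, $Z$ arises from the edge $v_0v_1$ by duplicating and subdividing edges.

**Lemma 10.** *Both operations turn a valid rigid inequality into a valid rigid inequality. The vertex $k^*$ is a bud of type $(\gamma,\pi+\gamma)$ after Operation I and of type $(2\gamma,\pi+\gamma)$ after Operation II. All other buds keep their types.*

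**Proof.** We first show that a subtree $F$ of $Z$ meeting $\{v_0,v_1\}$ costs at least $-\pi$. Suppose that it has $j$ pentagon vertices and $m$ of the vertices $k_i$.

Unless $F$ contains the path $v_1k^*v_3$ of Operation II, its pentagon vertices are consecutive. They meet at most $j+1$ pentagon edges, one of which is $v_0v_1$, so $m\le j$. The modification made by either operation contributes at least $-(\pi-\gamma)$. Hence
$$c(F)\ge\gamma(j+m-1)-2\gamma m-(\pi-\gamma)\ge-\pi .$$
If $F$ contains that path, its pentagon vertices form at most two arcs. Then $m\le j+1$ and
$$c(F)\ge\gamma(j+m-2)-2\gamma m+4\gamma-(\pi+\gamma)\ge-\pi .$$

Call $F$ *cheap* if $c(F)=-\pi$. The following subtrees, completed by all available pendant edges, are cheap.

(A) Take an arc of at most four pentagon vertices that meets $\{v_0,v_1\}$ and contains a neighbor of $k^*$. Take any spanning tree on this arc and the $k_i$ adjacent to it. In Operation II, attach $k^*$ by one edge.

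(B) In Operation II, take the path $v_0v_1k^*v_3$ and attach all four $k_i$ to it.

Fix a tree $F_0$ of kind (A) containing the path $v_0v_1v_2v_3$.

For validity, consider a Steiner tree of the new graph that meets $Z$. If its restriction to $Z$ has two components, they hang from $av_0$ and $bv_1$, and we exchange $bv_1$ for $v_0v_1$ at no cost. The restriction is then a subtree of cost at least $-\pi$. Replacing it by $k$ and its pendant edge gives a Steiner tree of the old graph of no greater cost. So the new inequality is valid.

Conversely, old tight trees lift to new ones when $k$ and its pendant edge, if present, are replaced by $F_0$. These lifts prove the assertions about buds.

For rigidity, let $\ell$ vanish on all new tight trees. Apply the old rigidity to the lifts. After subtracting a multiple of $c$, we may assume that $\ell$ vanishes on all edges outside $Z$.

Take the tight tree required in the definition of a bud, and delete $k$ and its leaf. Any cheap tree can be hung from what remains by $av_0$ or $bv_1$, and the result is tight. So $\ell$ vanishes on all cheap trees. Hanging $F_0$ by $av_0$ and then exchanging $v_0v_1$ for $bv_1$ shows that $\ell(v_0v_1)=0$.

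Exchanges within trees of kind (A) show that $\ell$ has a constant value $\ell_i$ on the triangle $v_iv_{i+1}k_i$. In Operation II, they also show that it has a common value $\ell^*$ on $k^*v_1$ and $k^*v_3$. Put $\ell_0=0$.

On a tree of kind (A) whose arc omits only $v_i$, the value of $\ell$ is a constant minus $\ell_{i-1}+\ell_i$. These five sums are therefore equal. Since $5$ is odd, all $\ell_i$ equal $\ell_0=0$. Comparing with (B) gives $\ell^*=0$.

Only the pendant edges remain. For $k_i\ne k^*$, compare $F_0$ with a tree of kind (A) whose arc omits $v_i$ and $v_{i+1}$. This shows that $\ell$ vanishes on the pendant edge of $k_i$. Finally, $\ell(F_0)=0$ gives the same for $k^*$. □

**Proof of Theorem 9.** Start with a cycle through $r$ and $d+1$ other vertices. Give its edges cost $1$, and give each vertex other than $r$ a pendant edge of cost $-1$.

Then $cx\ge0$ is valid, and the tight trees are the paths of the cycle containing $r$, with all their pendant edges. A form vanishing on them is constant on the cycle, as the spanning paths show. Extending a path by one vertex shows that it has the opposite value on the pendant edges. So the inequality is rigid, and we have $d+1$ buds of type $(1,1)$.

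Operation I keeps $\gamma$ and adds $\gamma$ to $\pi-\gamma$. Operation II doubles $\gamma$ and keeps $\pi-\gamma$. Write $q_i=2^m+\sum_{j<m}b_j2^j$ with $b_j\in\{0,1\}$, and start from the $i$th bud. For $j=0,\dots,m-1$, apply Operation I if $b_j=1$, and then Operation II, always to the newest bud. The last bud has type $(2^m,q_i)$.

Altogether we add $O(\sigma)$ vertices, and by Lemma 10 the final inequality is valid and rigid. The tree $\{r\}$ is tight, so the face has dimension $|E|-1$. A single edge at $r$ is a Steiner tree of cost $1$. Hence the polytope is full-dimensional, the face is a facet, and $c$ has greatest common divisor $1$. □

## 6. Open problems

The system of Theorem 6 is complete but contains redundant inequalities, and we have not determined which ring inequalities define facets. We also do not know whether Corollary 8 holds on the class $\mathcal K$. Theorem 2 does not decide this, because its facets use the vertex variables.
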